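# The Order of Most General Unifiers for Second-Order Abstract Syntax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order abstract syntax embeds into higher-order abstract syntax, where a unifier may introduce auxiliary variables of any order. We ask what order is needed to solve a second-order $E$-unification problem. Without axioms, order two is enough. With one commutative operator it is not. Modulo commutativity (C) or associativity and commutativity (AC), the constraints saying that a metavariable is invariant under a group of permutations of its parameters always have a most general higher-order unifier. Together with an algorithm of Boudet and Contejean, this shows that AC-unification of higher-order patterns is finitary when unifiers are unrestricted. For a free action of a group $G$ and one AC operator, the least order of a most general unifier is exactly $2\ell(G)+2$, where $\ell(G)$ is the length of the longest subgroup chain. At every smaller order $k\ge2$ there is no minimal complete set of unifiers. Finally, with a C or AC operator and a binder that commutes with itself, a single constraint in two variables has no complete set of unifiers of bounded order.

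## 1 Introduction

Let $+$ be associative and commutative, and consider the following constraint on a metavariable $M$:
$$\forall x,y.\ M[x,y]\stackrel?=M[y,x].\tag{1}$$
For every $m$ it has the unifier
$$\theta_m=\big[M[x,y]\mapsto Z[\,K_1[x,y]+K_1[y,x],\ \dots,\ K_m[x,y]+K_m[y,x]\,]\big].$$
These unifiers become more general as $m$ grows. Constraint (1) is the standard example of an AC problem between patterns that has no minimal complete set of unifiers [3, 16].

Now read (1) in the simply typed $\lambda$-calculus, and let
$$\mu=[M\mapsto\lambda x\,y.\ H\,(\lambda\varphi.\ \varphi\,x\,y+\varphi\,y\,x)].$$
This is also a unifier, and $H\mapsto\lambda f.\,Z\,(f\,K_1)\cdots(f\,K_m)$ turns it into $\theta_m$. We will see that $\mu$ is most general. Its auxiliary variable $H$ has order four, so $\mu$ cannot be written in second-order syntax.

Kudasov [13] develops $E$-unification directly in the second-order abstract syntax of Fiore and Hur [6], as an alternative to an encoding in higher-order abstract syntax [15]. The example suggests a question about this choice. *Is every higher-order unifier of a second-order problem an instance of a second-order unifier? If not, how high must the order go?*

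One might expect some fixed order to suffice, since the problem and the axioms are both second-order. We show that this fails even for one fixed theory. Modulo AC, the constraint
$$\forall\bar x.\ M[x_1,x_2,\dots,x_n]\stackrel?=M[x_2,\dots,x_n,x_1]\qquad(n\ge2)\tag{2}$$
has a most general unifier, whose least possible order is $2\Omega(n)+2$. Here $\Omega(n)$ is the number of prime factors of $n$, counted with multiplicity.

### 1.1 Related Work

Qian and Wang [16] studied AC-unification of Miller's patterns [14] and identified the obstacle presented by (1). Boudet and Contejean [3] gave a complete algorithm. It leaves such equations unsolved, on the ground that they have no minimal complete set of unifiers. Boudet [2] also retains them for other theories. We confirm the non-existence statement for (1) when auxiliary variables have order at most two or at most three, and show that it fails from order four on.

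Nominal C-unification meets the same obstacle. Ayala-Rincón, de Carvalho-Segundo, Fernández and Nantes-Sobrinho [1] reduce problems to fixpoint equations $\pi\cdot X\approx X$, which can have infinitely many independent solutions.

Huet [8] showed that minimal complete sets need not exist for third-order problems without axioms. The procedures of Jensen and Pietrzykowski [11] and of Vukmirović, Bentkamp and Nummelin [17] introduce auxiliary variables of arbitrary types through their iteration rules. We know of no earlier result determining the order that such variables must have modulo a theory.

Several of our tools are borrowed. Section 3 uses Hughes's extraction of maximal free expressions [9]. The orbit sums of Section 4 are the transfer maps of invariant theory, written as $\lambda$-terms. Section 5 uses Krivine's machine [12], and the way we trace a run backwards corresponds to a view in game semantics [10].

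### 1.2 Contribution

Our main contribution is a construction of most general unifiers for permutation constraints, with a matching lower bound on their order for free group actions. The paper is organised as follows:

- In Section 2, we recall the embedding into $\lambda$-calculus and define the order of a unifier.
- In Section 3, we show that second-order unifiers suffice when there are no axioms.
- In Section 4, we construct most general unifiers modulo C and AC, and deduce that AC-unification of patterns is finitary.
- In Section 5, we prove the lower bound. It applies to any unifier that subsumes all the second-order ones.
- In Section 6, we show that with a commuting binder no bounded order suffices for (1).
- In Section 7, we discuss the limits of these results.

## 2 Second-Order and Higher-Order Abstract Syntax

### 2.1 Terms and Equations

Fix a second-order signature [6]. Its types are the **base types** of a simply typed $\lambda$-calculus. An operator $F:(\bar\sigma_1.\tau_1,\dots,\bar\sigma_n.\tau_n)\to\tau$ becomes a constant of type $(\bar\sigma_1\to\tau_1)\to\dots\to(\bar\sigma_n\to\tau_n)\to\tau$. A metavariable $M:[\bar\sigma]\tau$ becomes a free variable of type $\bar\sigma\to\tau$. We write both $f\,u_1\cdots u_n$ and $f(u_1,\dots,u_n)$ for application.

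Base types have **order** 1, and $\operatorname{ord}(\alpha\to\beta)=\max(\operatorname{ord}\alpha+1,\operatorname{ord}\beta)$. *Normal form* always means $\eta$-long $\beta$-normal form. Second-order terms are exactly the normal forms of base type whose free variables have order at most two.

For a set $E$ of second-order axioms, $\equiv_E$ is the least congruence containing $\beta\eta$-conversion and all instances of the axioms. We omit $E$ when it is clear. We use the following axioms, for operators $+:(o,o)\to o$ and $\nu:(o.o)\to o$:
$$
\begin{aligned}
M_1+M_2&\equiv M_2+M_1&&\text{(C)}\\
(M_1+M_2)+M_3&\equiv M_1+(M_2+M_3)&&\text{(A)}\\
\nu(x.\nu(y.M[x,y]))&\equiv\nu(y.\nu(x.M[x,y]))&&\text{(exch)}
\end{aligned}
$$
In each of them, every metavariable occurs exactly once on each side and is applied to distinct bound variables. Call an axiom with this property **linear**. A **rearrangement** of a normal form replaces a subterm that is syntactically an instance of one side of an axiom by the corresponding instance of the other side.

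**Lemma 2.1.** *If all axioms of $E$ are linear, then $s\equiv_E t$ if and only if the normal forms of $s$ and $t$ are related by a sequence of rearrangements.*

*Proof.* It suffices to consider one use of an axiom $l\equiv r$ with metavariables $\bar M$. The terms before and after this use are $\beta\eta$-equal to $u[\lambda\bar M.l/a]$ and $u[\lambda\bar M.r/a]$, for some normal form $u$. Every occurrence of $a$ in $u$ is fully applied. By linearity, contracting the resulting redexes only puts the bodies of the arguments of $a$ into $l$ or $r$, with base-type variables renamed. No further redex appears. So the two normal forms differ by one rearrangement for each occurrence of $a$. ∎

For first-order axioms, the reduction to normal forms is due to Breazu-Tannen [4]. For the axioms above, the lemma shows that equal normal forms have the same free variables, and that $\equiv_E$ agrees with second-order equational logic on second-order terms.

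### 2.2 The Order of a Unifier

A **problem** is a finite set of constraints $\forall\bar x.\ s\stackrel?=t$. It is **second-order** if its terms are second-order and the variables $\bar x$ have base types. A **unifier** is a substitution $\sigma$ for the metavariables of the problem, with no $\bar x$ free in its values, such that $\sigma s\equiv\sigma t$ for all constraints.

**Definition 2.2.** The **auxiliary variables** of $\sigma$ are the free variables of the normal forms of its values. The **order** of $\sigma$ is their largest order, or 1 if there are none. We call $\sigma$ **second-order** if its order is at most two.

The second-order unifiers of a second-order problem are those considered in [13].

We write $\sigma\preccurlyeq\sigma'$, and call $\sigma'$ an **instance** of $\sigma$, if some $\theta$ satisfies $\theta(\sigma M)\equiv\sigma'M$ for every metavariable $M$ of the problem. A unifier is **most general** if all unifiers, of whatever order, are its instances.

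Let $U$ be a set of unifiers. A subset is **complete for $U$** if every member of $U$ is an instance of one of its members. It is **minimal** if its members are pairwise incomparable. A problem is **nullary in order $k$** if the set of its unifiers of order at most $k$ has no minimal complete subset. It is **nullary** if the same holds for the set of all its unifiers.

## 3 Unification without Axioms

Without axioms, higher-order auxiliary variables give nothing new.

**Theorem 3.1.** *If $E=\varnothing$, then every unifier of a second-order problem is an instance of a second-order unifier.*

*Proof.* Let $\sigma$ be a unifier with set of auxiliary variables $\Xi$. Call the base-type variables outside $\Xi$ *object variables*. Let $u$ be a normal form of base type whose free variables are object variables or members of $\Xi$. We define a second-order term $u^\circ$.

Put $x^\circ=x$ for object variables, and let $(-)^\circ$ commute with operators. The remaining case is $u=Z\,\bar v$ with $Z\in\Xi$. Call a proper subterm occurrence of base type *detached* if none of its free variables is bound above it in $u$. Write $u=C[u_1,\dots,u_n]$, where the $u_i$ are the maximal detached occurrences, from left to right. Every free occurrence of an object variable lies in some $u_i$, so $c=\lambda\bar y.C[\bar y]$ has no free object variables. Take a new metavariable $M_c$, depending only on $c$, and put $u^\circ=M_c[u_1^\circ,\dots,u_n^\circ]$.

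Substitution for object variables creates no redex, and in the last case it changes only the $u_i$. Hence $(u[\bar v/\bar x])^\circ=u^\circ[\bar v^\circ/\bar x]$.

If $\sigma M=\lambda\bar z.u$, put $\sigma^\circ M=\lambda\bar z.u^\circ$. Induction on a second-order term $s$, using the preceding identity, gives $\sigma^\circ s=(\sigma s)^\circ$. Thus $\sigma^\circ$ is a unifier. The substitution $M_c\mapsto c$ turns it into $\sigma$. ∎

## 4 Most General Unifiers modulo C and AC

In this section, $E$ declares finitely many binary operators to be either C or AC. All other operators, including binders, are free.

### 4.1 Permutation Constraints

Let $\bar x$ be a list of distinct variables, and let $G$ be a group of type-preserving permutations of them. We allow the variables to have higher types, as this is needed in Section 4.2. For $g\in G$, write $gu$ for the result of renaming the free variables of $u$ by $g$. A term $u$ is **$G$-invariant** if $gu\equiv u$ for all $g\in G$. The unifiers of
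$$S_G=\{\,\forall\bar x.\ M[\bar x]\stackrel?=M[g\bar x]\ :\ g\in G\,\}$$
are the substitutions $M\mapsto\lambda\bar x.u$ with $u$ invariant. The constraints for any generating set of $G$ have the same unifiers. Let $\ell(G)$ be the largest length $\ell$ of a chain of subgroups $G=G_0>\dots>G_\ell=1$.

**Definition 4.1.** By induction on $|G|$, let $R_G$ be a list consisting of the following terms:

1. the variables in $\bar x$ that are fixed by $G$;
2. the **transfer**
$$\mathrm{tr}^G_{L,\oplus}=\lambda\Phi.\ \bigoplus_{g\in G/L}\Phi\,(gR_L),$$
for every proper subgroup $L<G$ and every operator $\oplus$ such that either $\oplus$ is AC, or $\oplus$ is C and $[G:L]=2$.

Here $\Phi$ is applied to all members of the list $gR_L$, and $g$ ranges over coset representatives.

By induction, every member of $R_G$ is $G$-invariant, and up to $\equiv$ it does not depend on the representatives.

**Theorem 4.2.** *The substitution $\mu_G=[M\mapsto\lambda\bar x.\ H\,R_G]$, with $H$ fresh, is a most general unifier of $S_G$. If the variables $\bar x$ have base types, then its order is at most $2\ell(G)+2$.*

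*Proof.* Since $R_G$ consists of invariant terms, $\mu_G$ is a unifier. For generality we prove the following claim.

> Every $G$-invariant normal form $u$, of any type, satisfies $u\equiv D\,R_G$ for some $D$ in which no variable from $\bar x$ is free.

We use induction on the size of $u$, for all groups $G$ at once.

1. If $u=\lambda y.v$, then $v$ is invariant. Take $D=\lambda\bar r\,y.\ D_v\,\bar r$, where $D_v$ is the term obtained for $v$.
2. Suppose $u=f\,u_1\cdots u_m$, where $f$ is a variable or a free operator. By Lemma 2.1, $G$ fixes $f$ and each $u_i$ is invariant. Either $f$ is not in $\bar x$, or it is a member of $R_G$. In both cases the terms $D_{u_i}$ combine to give $D$.
3. Suppose $u=u_1\oplus\dots\oplus u_m$. Here $m=2$ if $\oplus$ is only commutative, and no $u_i$ is headed by $\oplus$ if it is AC. By Lemma 2.1, $G$ preserves the multiset of $\equiv$-classes of the summands, so this multiset is a sum of orbits. It suffices to treat one orbit. Let $v$ be a summand in it, and let $L$ be the stabiliser of the class of $v$. By induction, $v\equiv D_v\,R_L$. If $L=G$, we are done. Otherwise $gv\equiv D_v\,(gR_L)$ for all $g$, and the sum over the orbit equals $\mathrm{tr}^G_{L,\oplus}\,D_v$.

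This proves the claim, and $H\mapsto D$ turns $\mu_G$ into $M\mapsto\lambda\bar x.u$.

For base-type $\bar x$, induction shows that the members of $R_G$ have order at most $2\ell(G)+1$, because a transfer adds two to the order and $\ell(L)<\ell(G)$. So $H$ has order at most $2\ell(G)+2$. ∎

**Example 4.3.** For constraint (1) and a single operator $+$, we obtain the unifier $\mu$ of the introduction. For (2) with $n=4$, the list $R_G$ contains the fifth-order term
$$\lambda\Phi.\ \Phi(\lambda\Psi.\ \Psi x_1x_2x_3x_4+\Psi x_3x_4x_1x_2)+\Phi(\lambda\Psi.\ \Psi x_2x_3x_4x_1+\Psi x_4x_1x_2x_3).$$

### 4.2 Unification of Patterns

A **pattern** is a normal form in which each metavariable is applied only to distinct bound or universally quantified variables, up to $\eta$-conversion. The types are arbitrary. We use the following result.

**Theorem 4.4** (Boudet and Contejean [3]). *Let $E$ declare finitely many operators to be AC. From a problem between patterns one can compute finitely many pairs $(\sigma_i,P_i)$ with the following properties. Each $\sigma_i$ is a substitution. Each $P_i$ is a finite set of constraints $\forall\bar x.\ F\,\bar y\stackrel?=F\,\bar z$ between patterns with the same metavariable at the head. Up to $\equiv_E$, the unifiers of the problem are the restrictions to its metavariables of the substitutions $\theta\sigma_i$, where $\theta$ unifies $P_i$.*

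**Corollary 4.5.** *Modulo finitely many AC operators, every problem between patterns has a finite, computable set of unifiers that is complete for all its unifiers.*

*Proof.* It suffices to give a most general unifier of each $P_i$. Distinct heads can be treated independently, so fix a head $F$.

Call a set $I$ of parameter positions *closed* if $\{y_j:j\in I\}=\{z_j:j\in I\}$ for every constraint $F\,\bar y\stackrel?=F\,\bar z$. Closed sets are closed under union, so there is a largest one, $I_0$. Each constraint induces a type-preserving permutation of $I_0$. Let $G$ be the group that these permutations generate.

If $F\mapsto\lambda\bar v.u$ is a unifier in normal form, then the positions of the variables $v_j$ free in $u$ form a closed set, by Lemma 2.1. Hence the unifiers are exactly those in which $u$ uses only the $v_j$ with $j\in I_0$ and is $G$-invariant. Theorem 4.2 now applies. ∎

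## 5 Proof of Optimality

A permutation group acts **freely** if only its identity element fixes a variable. Our main theorem says that for such groups the order in Theorem 4.2 cannot be reduced.

**Theorem 5.1.** *Let $G\ne1$ act freely on variables $\bar x$ of type $o$. Suppose that $E$ consists of (A) and (C) for $+$, or that $E$ consists of (C) and $|G|$ is a power of two. Other operators may be present and are free. Then:*

1. *if every second-order unifier of $S_G$ is an instance of a unifier $\sigma$, then $\sigma$ has order at least $2\ell(G)+2$;*
2. *$S_G$ is nullary in order $k$ for $2\le k<2\ell(G)+2$, and has a most general unifier of order $2\ell(G)+2$.*

The cyclic group of order $n$ has $\ell(G)=\Omega(n)$, which gives the statement about (2). Modulo C alone, the constraint (2) with $n=2^h$ needs order exactly $2h+2$.

The proof compares a given unifier with a very wide second-order unifier that has $\ell(G)$ nested layers of sums. Invariance forces the given unifier to produce all these sums itself. A counting argument forces the instantiating substitution to supply a symbol between any two layers. Each such alternation costs two orders.

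Sections 5.1–5.3 take place in the pure $\lambda$-calculus, and $=$ there means $\beta\eta$-equality.

### 5.1 Weights and Towers

Add constants $s_n:o^n\to o$ for $n\ge2$, which will always be fully applied. Fix a finite set $X$ of variables of type $o$. A term is **$X$-free** if no variable from $X$ is free in it.

**Definition 5.2.** The **weight** of a position in a term is the product of the numbers $n$, over all occurrences of constants $s_n$ that have this position inside an argument. A term is **$m$-heavy** (for $X$) if every free occurrence of a variable from $X$ has weight at least $m$.

An occurrence inside an argument of $s_n$ cannot leave it by $\beta$-reduction. Thus $\beta$-reduction and $\eta$-expansion preserve $m$-heaviness. So do application of $m$-heavy terms to one another and substitution of $m$-heavy terms into an $m$-heavy term.

Fix a number $N$, the **width**. We use distinct second-order variables $K_p$, indexed by words $p$ over $\{1,\dots,N\}$.

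**Definition 5.3.** A **tower** with root $p$ and the empty shape is a term
$$K_p(K_{p1}(\bar x_1),\dots,K_{pN}(\bar x_N)),$$
where each $\bar x_j$ is a nonempty list of variables from $X$. A tower with root $p$ and shape $(n_1,\dots,n_h)$ is a term $K_p(B_1,\dots,B_N)$, where each $B_j$ is $s_{n_1}$ applied to towers with root $pj$ and shape $(n_2,\dots,n_h)$. Its **height** is $h$, and its **weight** is $n_1\cdots n_h$.

In a tower of weight $m$, every occurrence of a variable from $X$ has weight exactly $m$. The symbol $K_p$ occurs only at the root.

### 5.2 Passing One Layer

We evaluate terms with Krivine's machine. A **closure** is a pair $(u,\rho)$, where $u$ is a normal form and the environment $\rho$ maps finitely many variables to closures. Its **value** is obtained by substituting the values of these closures into $u$. A **state** is a closure of base type, say $(f\,u_1\cdots u_r,\rho)$.

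- If $\rho(f)=(\lambda\bar y.v,\rho')$, the machine **moves** to $(v,\ \rho'[y_i\mapsto(u_i,\rho)]_{i\le r})$.
- If $f$ is not in the domain of $\rho$, the state **shows** $f$. When $f=s_n$, we may **pass** it by continuing with $(u_1,\rho)$.

A move either performs head $\beta$-steps on the value, or keeps the value and makes the closure smaller. By strong normalisation, the machine eventually shows the head of the normal form of the value. We regard the terms in a run as subterm occurrences of the terms in its initial state.

**Lemma 5.4.** *Let $D:\tau$ be $X$-free, and let $\bar c$ be $nm$-heavy terms in which $K_p$ does not occur. Suppose that*
$$D\,\bar c=s_n(A,\dots),$$
*where $A$ is a tower with root $p$ and weight $m$. Then $A=D'\,\bar c'$, where*

- *$D'$ is $X$-free, and its type $\tau'$ is a subexpression of $\tau$ with $\operatorname{ord}\tau'\le\operatorname{ord}\tau-2$;*
- *the terms $\bar c'$ are $m$-heavy, and $K_p$ does not occur in them.*

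*Proof.* Put $D=\lambda\bar y_0.u_0$ and $\bar c$ in normal form. Start the machine on $u_0$, with $\bar y_0$ bound to $\bar c$. Run it until it shows $s_n$, pass this constant, and continue until it shows $K_p$. Call the states up to and including the one showing $s_n$ *early*, and the others *late*.

Late states have value $A$. Moves preserve heaviness, and passing $s_n$ divides weights by $n$. So all terms stored, at any depth, in an early state are $nm$-heavy, and all terms stored in a late state are $m$-heavy.

Since $K_p$ does not occur in $\bar c$, the term of the last state is a subterm of $u_0$. Let $u_0,u_1,\dots,u_e$ be the chain of base-type subterms leading to it, so that $\lambda\bar y_i.u_i$ is an argument of the head of $u_{i-1}$. The machine can enter $u_i$ only through an argument closure created at a state whose term is $u_{i-1}$. (Passing $s_n$ enters such a closure immediately.) Tracing back from the last state, we find states
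$$(u_0,\rho_0),\ (u_1,\rho_1),\ \dots,\ (u_e,\rho_e),$$
occurring in this order, each entered through a closure created at the preceding one. In particular, $\rho_i$ extends $\rho_{i-1}$ by bindings for $\bar y_i$.

Let $d\ge1$ be least such that $(u_d,\rho_d)$ is late. Let $D''$ be the value of $(\lambda\bar y_d.u_d,\rho_{d-1})$, and let $\bar c''$ be the values that $\rho_d$ assigns to $\bar y_d$. Then $D''\bar c''=A$, the term $D''$ is $nm$-heavy, and the terms $\bar c''$ are $m$-heavy.

*The type of $D''$.* As $A$ is not $nm$-heavy, $\bar y_d$ is nonempty. So the head of $u_{d-1}$ is not $s_n$, whose arguments have base type. Only the last early state shows a symbol. Hence, for every $i<d$, the head of $u_i$ is among the variables $\bar y_0,\dots,\bar y_i$. By induction on $i$, the types of these variables are subexpressions of $\tau$ of order at most $\operatorname{ord}\tau-1$. The type $\tau'$ of $D''$ is an argument type of the head of $u_{d-1}$, so it is as required.

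*Removing the unwanted symbols.* Obtain $D'$ from $D''$ by renaming the variables in $X$ to fresh copies $X'$. Obtain $\bar c'$ from $\bar c''$ by renaming $K_p$ to a fresh variable. The normal form of $D'\bar c'$ is $A$, possibly with some symbols renamed. We show that none is.

The term $D'\bar c'$ is $nm$-heavy for $X'$, whereas the variables from $X$ occur in $A$ at weight $m$. So none of these occurrences is renamed.

For the root, make the same changes in the state $(u_d,\rho_d)$. Thus $K_p$ is renamed only inside the closures bound to $\bar y_d$. The names of free symbols do not affect moves, so the run proceeds as before, through states with terms $u_{d+1},\dots,u_e$. These terms come from the outer copy of $u_d$, in which $K_p$ has not been renamed. The machine therefore shows $K_p$. Since $K_p$ occurs nowhere else in $A$, we get $D'\bar c'=A$. ∎

### 5.3 Counting the Layers

Let $[\![\tau]\!]$ be the finite set interpreting $\tau$ when every base type is $\{0,1\}$ and function types contain all functions. Say that $N$ is **large for $\tau$** if $N>|[\![\tau']\!]|$ for every subexpression $\tau'$ of $\tau$.

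**Lemma 5.5.** *Let $A$ be a tower with root $p$, height $h$ and weight $m$, whose width is large for $\tau$. Suppose $A=D\,\bar c$, where $D:\tau$ is $X$-free and $\bar c$ are $m$-heavy terms in which $K_p$ does not occur. Then $\operatorname{ord}\tau\ge2h+2$.*

*Proof.* We use induction on $h$. The term $A$ is not $X$-free, so $\bar c$ is nonempty. This settles $h=0$.

Let $h\ge1$. Write $A=K_p(B_1,\dots,B_N)$ and $B_j=s_n(A_j,\dots)$. Obtain $\bar c^*$ from $\bar c$ by renaming each $K_{pj}$ to a fresh variable $K^*_{pj}$. The normal form $A^*$ of $D\,\bar c^*$ is $A$ with some occurrences of the $K_{pj}$ starred.

We claim that, for some $j$, the root of $A_j$ is not starred in $A^*$. Suppose otherwise. For $i,j\in\{1,\dots,N\}$, interpret

- $K_p$ as the $i$-th projection;
- every $K^*_{pa}$ as the $j$-th projection;
- every $K_{pab}$ as the constant function with value 1 if $a=b$, and 0 otherwise;
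- every constant $s_q$ as the first projection.

Here $a$ and $b$ are single letters. Interpret all other symbols in a fixed way. Then $A^*$ has value 1 exactly when $i=j$. The value of $D$ depends only on $i$, and the values of $\bar c^*$ depend only on $j$. So $D$ takes $N$ distinct values in $[\![\tau]\!]$, which is impossible.

Choose $j$ as in the claim. Then $A_j$ has no starred symbols at all. Let $D_j$ be $D$ with $K_p$ replaced by the $j$-th projection. We have $D_j\,\bar c^*=s_n(A_j,\dots)$, and $K_{pj}$ does not occur in $\bar c^*$. Lemma 5.4 gives $A_j=D'\bar c'$ with $D':\tau'$, to which the induction hypothesis applies. Therefore $\operatorname{ord}\tau-2\ge\operatorname{ord}\tau'\ge2h$. ∎

**Proposition 5.6.** *Let $v:o$ be a $2m$-heavy normal form. Let $\bar z$ be its free variables outside $X$, and suppose they have order at most $k$, where $k\ge1$. There is a number $N_0$, depending only on the types of $\bar z$, with the following property. If*
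$$v[\bar b/\bar z]=s_2(A,\dots)$$
*for $X$-free terms $\bar b$ and a tower $A$ of height $h$, weight $m$ and width at least $N_0$, then $k\ge2h+2$.*

*Proof.* Put $c=\lambda\bar z.v$ and $D=\lambda a.\ a\,\bar b$. The type $\tau$ of $D$ has order at most $k+2$. Take $N_0$ large for $\tau$. Apply Lemma 5.4 to $D\,c$, and then apply Lemma 5.5 to the result. ∎

### 5.4 From Invariants to Towers

For a normal form $u$, let $\hat u$ be obtained by replacing every maximal sum of $n\ge2$ summands by an application of $s_n$ to these summands. **Flattening** replaces each $s_n$ by an $n$-fold sum again. Write $\approx$ for equality modulo $\beta\eta$ and permutation of the arguments of each $s_n$. These axioms are linear, so Lemma 2.1 applies to $\approx$. Normal forms $u,u'$ are AC-equal exactly when $\hat u\approx\hat u'$.

The **address** of a base-type position in a normal form records the steps from the root to that position. A step into an argument of $s_n$ is recorded as the symbol $s_n$ only. A step into the body of the $i$-th argument of any other head is recorded as $i$. Two facts follow directly:

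- Permuting arguments of the $s_n$ does not change the set of free variables occurring at an address.
- All positions with a given address have the same weight, and their number is at most this weight.

**Lemma 5.7.** *If $G$ acts freely on $X$ and the base-type normal form $t$ is $G$-invariant modulo AC, then $\hat t$ is $|G|$-heavy.*

*Proof.* If $x\in X$ occurs at an address of $\hat t$, then so do the $|G|$ distinct variables $gx$. ∎

Next we define the second-order unifiers used as tests. Let $X$ consist of the variables $\bar x$. Fix a chain $G=G_0>\dots>G_\ell=1$ with $\ell=\ell(G)$, so that each $G_{i+1}$ is a maximal subgroup of $G_i$. Define
$$
T_p=\begin{cases}
K_p\big(K_{p1}(\bar x),\dots,K_{pN}(\bar x)\big)&\text{if }|p|=\ell,\\[4pt]
K_p\Big(\sum_{g\in G_i/G_{i+1}}gT_{p1},\ \dots,\ \sum_{g\in G_i/G_{i+1}}gT_{pN}\Big)&\text{if }|p|=i<\ell.
\end{cases}
$$
For $|p|=i$, the term $T_p$ is $G_i$-invariant. The argument lists of its innermost symbols are exactly the lists $g\bar x$ with $g\in G_i$. Hence, for arbitrary permutations $\kappa,\kappa'$ of $X$,
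$$\kappa T_p\equiv\kappa'T_p\quad\text{if and only if}\quad\kappa G_i=\kappa'G_i.\tag{3}$$
Write $T(G,N)$ for $T_p$ with $p$ empty. The substitution $M\mapsto\lambda\bar x.T(G,N)$ is a second-order unifier of $S_G$. The term $\widehat{T(G,N)}$ is a tower of height $\ell$ and weight $|G|$.

*Proof of Theorem 5.1.* First let $E$ be AC. Suppose that $\sigma=[M\mapsto\lambda\bar x.t]$ has order $k$ and has every second-order unifier as an instance. For each $N$ there is then a substitution $\theta$, with $X$-free values, such that $\theta t\equiv T(G,N)$.

Let $\hat\theta$ be obtained by applying $u\mapsto\hat u$ to the values of $\theta$, and let $U$ be the normal form of $\hat\theta\,\hat t$. It flattens to a term AC-equal to $T(G,N)$. It is also $G$-invariant modulo $\approx$, because $\hat t$ is and $\hat\theta$ is $X$-free.

We show that in $U$ no sum is split into nested applications of the $s_n$, proceeding downwards from the root. Consider a subterm that flattens to $T_p$, with $|p|=i<\ell$, and is $G_i$-invariant modulo $\approx$. The $j$-th argument of its head is invariant too. This argument is a nest of constants $s_n$ whose leaves flatten to the terms $gT_{pj}$, for $g\in G_i/G_{i+1}$. By (3), these terms are pairwise distinct.

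The arguments of the outermost $s_n$ therefore partition $G_i/G_{i+1}$ into at least two blocks, which $G_i$ permutes. Since $G_{i+1}$ is maximal in $G_i$, the blocks are singletons. The leaf corresponding to $gG_{i+1}$ is then invariant modulo $\approx$ under $gG_{i+1}g^{-1}$. After renaming by $g^{-1}$, the same argument applies to this leaf.

Thus $U$ is a tower of height $\ell$, weight $|G|$ and width $N$. By Lemma 5.7, the term $v=s_2(\hat t,\hat t)$ is $2|G|$-heavy, and $\hat\theta v=s_2(U,U)$. For large $N$, Proposition 5.6 gives $k\ge2\ell+2$.

Now let $E$ be C, and let $|G|$ be a power of two. Maximal subgroups of a 2-group have index two, so $T(G,N)$ is invariant modulo C. Unifiers and instances modulo C are also unifiers and instances modulo AC, so the same bound follows. This proves (1).

For (2), observe that the unifiers of order at most $k$ are directed when $k\ge2$. Indeed, $M\mapsto\lambda\bar x.u$ and $M\mapsto\lambda\bar x.u'$ are both instances of the unifier $M\mapsto\lambda\bar x.Z(u,u')$, with $Z$ fresh. A minimal complete subset of a directed set has exactly one member, since any two members are instances of a common member. Here that member would have all second-order unifiers as instances, which (1) excludes for $k<2\ell(G)+2$. The last assertion follows from (1) and Theorem 4.2. ∎

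## 6 Commuting Binders

So far, each problem has needed only a finite order. This changes when an axiom permutes bound variables, as happens for quantifiers, summation and name restriction.

**Theorem 6.1.** *Let $E$ consist of (exch) and (C), with or without (A). For every $k$, the constraint*
$$\forall x,y.\ M[x,y]\stackrel?=M[y,x]$$
*has a unifier that is not an instance of any unifier of order at most $k$. Moreover, the constraint is nullary, and it is nullary in every order $k\ge2$.*

*Proof.* Fix $h\ge1$ and put $n=2^{h+1}$. Let $X=\{w_1,\dots,w_n\}$, let $\pi$ be the cycle $(w_1\cdots w_n)$, and let $L=\langle\pi^2\rangle$. The group $L$ acts freely, and $\ell(L)=h$. With $T=T(L,N)$ and a fresh second-order variable $J$, put
$$V_N=\nu w_1\dots\nu w_n.\ \big(J(x,T)+J(y,\pi T)\big).$$
Swapping $x$ and $y$ is undone by permuting the bound variables by $\pi$, because $\pi^2T\equiv T$. So $M\mapsto\lambda xy.V_N$ is a second-order unifier.

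> **Claim.** If these unifiers, for all $N$, are instances of a unifier $M\mapsto\lambda xy.t$ of order $k$, then $k\ge2h+2$.

*Grouping the binders.* Add operators $\nu_q$ that bind $q$ variables at once, with $\nu_1=\nu$. Extend $\approx$ by allowing permutations of the variables bound by a single $\nu_q$. Extend flattening by replacing $\nu_q$ with $q$ nested binders $\nu$.

For each maximal block of consecutive binders $\nu$ in $\hat t$, group its variables according to the set of addresses at which they occur in the body of the block. Bind each group by one $\nu_q$, arranging the groups by a fixed linear order on finite sets of addresses. Call the result $\tilde t$.

Rearrangements of $t$ do not change these sets of addresses. Hence $\tilde t$ is invariant modulo $\approx$ under swapping $x$ and $y$. Also, the body of each $\nu_q$ in $\tilde t$ is $q$-heavy for its $q$ bound variables. Indeed, an address at which one of them occurs carries all $q$ of them.

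*The outer block is a single group.* Let $\theta t\equiv V_N$, where $x$ and $y$ are not free in the values of $\theta$. Let $U$ be the normal form of $\hat\theta\,\tilde t$. We do not group the binders in $\hat\theta$. The term $U$ flattens to $V_N$ modulo $E$, and all sums in $V_N$ have two summands. So, up to $\approx$,
$$U=\nu_{q_1}\cdots\nu_{q_r}.\ s_2\big(J(x,\hat T),\,J(y,\pi\hat T)\big),$$
where the $r$ binders partition $X$.

Like $\tilde t$, the term $U$ is invariant modulo $\approx$ under swapping $x$ and $y$. By Lemma 2.1, some permutation $\kappa$ of $X$ preserves each of the $r$ groups and satisfies $\kappa\hat T\approx\pi\hat T$. By (3), $\kappa$ is an odd power of $\pi$, and so it is an $n$-cycle. Therefore $r=1$, and $U$ begins with $\nu_n$.

*Applying the lower bound.* Run the machine on $\tilde t$, with its auxiliary variables bound according to $\hat\theta$, until it shows $\nu_n$. This operator does not occur in $\hat\theta$. So the final state is $(\nu_n(\lambda\bar w.v),\rho)$, where $\nu_n(\lambda\bar w.v)$ is a subterm of $\tilde t$. Name its bound variables as in $U$. Then $v$ is $n$-heavy for $X$, and the values in $\rho$ are $X$-free.

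The free variables $\bar z$ of $v$ outside $X$ are free or bound variables of $t$. They all have order at most $k$, since operators bind only base-type variables and the other bound variables of the normal form $t$ have order at most $k-2$. There are finitely many possibilities for $v$, independently of $N$.

Substitute the values in $\rho$ into $v$, and then replace $J$ by the second projection. This gives
$$v[\bar b/\bar z]=s_2(A,A'),$$
where $\bar b$ are $X$-free and $A,A'$ are towers of height $h$, weight $n/2$ and width $N$. For large $N$, Proposition 5.6 proves the claim.

*Conclusion.* Let $R_L$ be the list of Definition 4.1 for the axioms on $+$, and put
$$V=\nu w_1\dots\nu w_n.\ \big(H\,x\,R_L+H\,y\,(\pi R_L)\big).$$
Like $V_N$, this term defines a unifier. By Theorem 4.2, $T\equiv D\,R_L$ for some $X$-free $D$. Hence $H\mapsto\lambda z\,\bar r.\ J(z,D\,\bar r)$ turns $V$ into $V_N$. By the claim, the unifier defined by $V$ is not an instance of any unifier of order below $2h+2$. As $h$ was arbitrary, the first assertion follows.

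The claim also shows that no unifier has all second-order unifiers as instances. The directedness argument from the proof of Theorem 5.1 now gives the remaining assertions. ∎

## 7 Discussion

The exact order in Theorem 5.1 depends on the action being free. Let $G$ be generated by $(x\,y)(a\,b\,c)$, and work modulo AC. Every transfer in $R_G$ can be defined from the two invariant terms
$$\lambda\varphi.\ \varphi xy+\varphi yx\qquad\text{and}\qquad\lambda\psi.\ \psi abc+\psi bca+\psi cab.$$
So there is a most general unifier of order four, although $2\ell(G)+2=6$. For actions that are not free, we prove only the upper bound.

Further axioms can also lower the order. If $+$ is AC and idempotent, then $M[\bar x]\mapsto\sum_{g\in G}H[g\bar x]$ is already most general, because every invariant $u$ equals $\sum_{g\in G}gu$. Theorem 6.1 likewise concerns exactly the axioms listed. It does not cover scope extrusion or a unit for $+$.

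The unifiers of Section 4 are generally not patterns, and $R_G$ can contain a term for every proper subgroup of $G$. We make no claim about efficiency. What the results establish is a limit on the language of answers. Modulo AC, a procedure whose answers are second-order substitutions must return infinitely many of them for (2), and every complete set of them is redundant. Allowing any fixed higher order leaves the same difficulty for suitable $n$, while unrestricted order permits a single answer.

## 8 Conclusion and Future Work

We have shown that second-order abstract syntax is closed under syntactic unification, but not under unification modulo C or AC. Permutation constraints in these theories have most general higher-order unifiers, and for the free actions of Theorem 5.1 the order required is determined by the longest subgroup chain. With a commuting binder, one second-order constraint requires unbounded order.

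Three questions remain open. What is the exact order for an arbitrary permutation action? Which second-order theories, besides the empty one, satisfy Theorem 3.1? Does Theorem 6.1 hold for the full structural congruence of the $\pi$-calculus?
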